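# Backcasting Without Boundary Detection: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor network can save energy by first looking coarsely at a field and then waking more sensors only where they are needed. Willett, Martin, and Nowak called this backcasting. Their theorem says that a grid of $n$ sensors can estimate a piecewise $C^2$ field with mean squared error $O(n^{-1/2}\log n)$, at an expected cost of $O(n^{3/4})$ single-hop transmissions of a number. This paper gives a short, self-contained proof, for Gaussian noise and finitely many $C^2$ boundary curves with no tangential contacts. The first-stage sensors are placed in the corners of their subsquares. Some care in placement is necessary, since the result fails if they lie on one horizontal row. The proof combines a standard risk bound with an elementary count of grid points in a half-plane, and never has to show that a boundary is detected. With a constant complexity penalty it also removes the logarithm.

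## 1 Sampling in Two Stages

A dense wireless network can resolve sharp changes in its environment, but most of its sensors lie in smooth regions, where their readings cost energy and add little. The backcasting method of Willett, Martin, and Nowak [1] exploits this. A *preview* stage fits a pruned quadtree of planar pieces to about $n^{3/4}$ readings. A *refinement* stage then wakes every sensor in the smallest squares of that tree. The main theorem of [1] bounds the resulting error and energy.

The difficulty is that the preview may prune a square through which a boundary passes. The derivation in [1] adds a second, shifted preview and argues informally that one of the two detects the boundary with high probability. It also imports a general risk bound and follows the likely shape of the tree from scale to scale. The closest later work, by Castro, Willett, and Nowak [2], analyzes a related method for piecewise constant functions and freely chosen sample locations. It too relies on shifted partitions and on controlling erroneous prunings.

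The proof given here avoids detection altogether. It rests on three observations.

1. Pruning depends on the field only through its planar fits on the smallest squares. If these fits are taken as the target, the boundary causes no bias, and one inequality bounds both the preview error and the size of the tree.
2. A half-plane containing $k$ of the corner sensors of a square contains $O(k^2)$ of all its sensors. Consequently, whatever the preview overlooks is too small to matter.
3. The refinement error is within budget even when summed over *all* squares, so there is no need to condition on the preview.

## 2 Sensing of Piecewise Smooth Fields

Let $n=m^4$, where $m\ge4$ is a power of two, and put $h=1/m$. The sensors sit at the centers of the $n$ squares of side $h^2$ that tile $[0,1]^2$. A dyadic square of side $h$ is a *cell* (a "subsquare" in [1]) and holds $m\times m$ sensors. A dyadic square of side $2h$ is a *block*. The sensor at $z$, if it is asked to measure, reads
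$$x(z)=f(z)+\xi(z),$$
where the $\xi(z)$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$.

**Field model.** The boundary $\Gamma$ is a finite, possibly empty, union of compact, simple, regular $C^2$ curves. Any two of them meet in at most finitely many points, at which their tangent lines differ. The field $f$ is bounded, and off $\Gamma$ it is $C^2$ with bounded first and second derivatives.

This includes the case analyzed in [1], where the boundary is a $C^2$ curve. No lower bound on the jump is assumed. Constants implied by $O(\cdot)$ and $\lesssim$ depend only on $\sigma$, $\Gamma$, and the bounds on $f$ and its derivatives. We use two properties of $\Gamma$.

* **(G1)** $\Gamma$ meets $O(1/t)$ closed dyadic squares of side $t$.
* **(G2)** For all but $O(1)$ blocks $B$, the set $\Gamma\cap B$ lies in a strip of width $O(h^2)$.

For (G1), cut $\Gamma$ into $O(1/t)$ arcs of length at most $t$. For (G2), the condition on tangents puts any block that meets two curves within $O(h)$ of a common point, so there are $O(1)$ such blocks. On a single compact, simple, regular curve, distance along the curve is at most a constant times Euclidean distance. Its points in $B$ therefore lie on an arc of length $O(h)$, which stays within $O(h^2)$ of a tangent line.

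Write $\|v\|_D^2$ for the sum of $v(z)^2$ over the sensors in $D$, omitting $D$ when the sum is over all sensors. The error of an estimate $\widehat f$ held at the fusion center is
$$\mathrm{MSE}=n^{-1}\,\mathbb E\|\widehat f-f\|^2 .$$
We charge $e(n)$ for sending one number between adjacent sensors, and $e(n)$ for waking a sensor. As in the accounting of [1], a coefficient thus has constant cost per hop and local computation is free. The total energy is denoted $\mathcal E(n)$.

## 3 Hierarchical Platelet Estimation

Both stages use the platelet estimator of [1, 3]. Fix a square, a set $D$ of sensors in it, and a finest side length. A *recursive dyadic partition* (RDP) is obtained by repeatedly splitting squares into four, never going below the finest side length.

For an RDP $P$, let $V_P$ be the space of functions on $D$ that are affine on each square of $P$. Let $\Pi_P$ be the orthogonal projection onto $V_P$, and let $\Pi$ be the projection for the finest RDP. Given a penalty $\lambda$, the estimator is
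$$\widehat P\in\arg\min_P\ \big\{\|x-\Pi_Px\|_D^2+\lambda|P|\big\},\qquad g=\Pi_{\widehat P}\,x. \tag{1}$$
The choice made in [1] is $\lambda=\sigma^2\log n$.

The next lemma is a standard model selection bound, in the manner of Donoho [4] and Birgé and Massart [5]. We prove it in the form we need, with $\Pi f$ as the target.

**Lemma 1.** *If $\lambda\ge96\sigma^2$, then for every fixed RDP $P$ and $u\in V_P$,*
$$\mathbb E\big[\|g-\Pi f\|_D^2+\lambda|\widehat P|\big]\le3\big(\|u-\Pi f\|_D^2+\lambda|P|\big).$$

*Proof.* All norms in this proof are over $D$. Let
$$Z=\max_{P'}\big(\|\Pi_{P'}\xi\|^2-12\sigma^2|P'|\big).$$
A quadtree with $k$ leaves has at most $4k/3$ nodes and is specified by one bit per node. Hence there are at most $2^{4k/3}$ RDPs of size $k$, and each has $\dim V_{P'}\le3k$. Since $\mathbb E e^{\chi_d^2/4}=2^{d/2}$,
$$\mathbb E e^{Z/(4\sigma^2)}\le\sum_{k\ge1}2^{4k/3}\,2^{3k/2}e^{-3k}\le\sum_{k\ge1}(8e^{-3})^k<1 .$$
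By Jensen's inequality, $\mathbb EZ\le0$.

By (1), $\|x-g\|^2+\lambda|\widehat P|\le\|x-u\|^2+\lambda|P|$. Expand the squares, noting that $f-\Pi f$ is orthogonal to $g-u$:
$$\|g-\Pi f\|^2+\lambda|\widehat P|\le\|u-\Pi f\|^2+\lambda|P|+2\langle\xi,g-u\rangle .$$
The common refinement $P'$ of $P$ and $\widehat P$ has at most $|P|+|\widehat P|$ squares, and $g-u\in V_{P'}$. Therefore
$$\begin{aligned}2\langle\xi,g-u\rangle&\le4\|\Pi_{P'}\xi\|^2+\tfrac14\|g-u\|^2\\&\le4Z+\tfrac\lambda2\big(|P|+|\widehat P|\big)+\tfrac12\|g-\Pi f\|^2+\tfrac12\|u-\Pi f\|^2 .\end{aligned}$$
Substitute, rearrange, and take expectations. ∎

One construction supplies $P$ and $u$ for both stages.

**Lemma 2.** *Consider the unit square, with finest side length $b$. There is an RDP $P$ with $O(1/b)$ squares, each of side at most $\sqrt b$, and a function $u\in V_P$ with $\|u-\Pi f\|_D^2\lesssim b^2|D|$.*

*Proof.* Split a square if its side exceeds $\sqrt b$, or if it meets $\Gamma$ and its side exceeds $b$. By (G1) there are $O(1/b)$ splits. On leaves of side $b$, take $u=\Pi f$. Every other leaf avoids $\Gamma$, so it carries an affine Taylor polynomial $u$ with $|u-f|\lesssim b$. On that leaf $u-\Pi f=\Pi(u-f)$, and $\Pi$ does not increase the norm. ∎

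The network solves (1) by the usual bottom-up pruning [6]. Each dyadic square uses its lower left sensor as clusterhead. A clusterhead sends its parent five numbers: the sums of $x$, $z_1x$, $z_2x$ and $x^2$ over the measuring sensors in its square, and the least penalized cost of an RDP of that square. These let the parent compare a single platelet with the best split. A downward pass then tells the leaves of $\widehat P$ that they are leaves.

Suppose the finest squares form an $m\times m$ array with adjacent clusterheads $d$ hops apart. Then the number of single-hop transmissions in the two passes is
$$O\Big(\sum_{j\ge0}\frac{m^2}{4^j}\,2^jd\Big)=O(m^2d). \tag{2}$$

## 4 Backcasting

The two stages are as follows. The fusion center is the clusterhead of the unit square.

**Preview:** Let $r=\lfloor\sqrt m/2\rfloor$, so that $m/16\le r^2\le m/4$. In every cell, the four $r\times r$ corner patches of sensors take readings. Call the set of all these sensors $A$. It has at most $m=n^{1/4}$ members per cell. The $O(m)$ sensors on the perimeter of each cell are also woken, to serve as relays. The network solves (1) with $D=A$ and finest side $h$, obtaining $\widehat P$ and $g$. Each leaf reports its position and platelet to the fusion center. We regard each platelet as defined on its whole square.

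**Refinement:** The fusion center signals every cell $Q$ that is a leaf of $\widehat P$. The cell wakes all its sensors and solves (1) on $Q$ with finest side $h^2$, obtaining $\widehat P_Q$ and $g_Q$. Its clusterhead collects $g_Q$ and finds the function nearest to it in $\|\cdot\|_Q$ among those that are affine on each side of some line, a fit of wedgelet type [3, 7]. It sends the line and the coefficients to the fusion center.

The final estimate $\widehat f$ equals this fit on the refined cells and $g$ elsewhere.

**Theorem.** *Under the sensor, field, and energy models of Section 2, and for any $\lambda\ge96\sigma^2$, the method above satisfies*
$$\mathrm{MSE}=O(\lambda\,n^{-1/2}),\qquad\mathbb E\,\mathcal E(n)=O\big(e(n)\,n^{3/4}\big).$$

The proof is in Appendices A–C. The penalty $\lambda=\sigma^2\log n$ is admissible for all large $n$ and gives $\mathrm{MSE}=O((\log^2n/n)^{1/2})$, the bound of [1]. The penalty $\lambda=96\sigma^2$ gives $O(n^{-1/2})$.

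The preview budget, the pruning rule, the rule for choosing cells, and the refinement are those of [1], with the final line fit made precise as least squares. There are two differences. First, [1] suggests aligning the preview sensors across each cell. Appendix D shows that the theorem is false when they form one horizontal row, so we use the corners. Second, the shifted preview of [1] is not needed, although Appendix C shows that the theorem still holds if it is run.

## 5 Conclusions

With preview sensors in the corners, the error and energy bounds for backcasting follow from one risk inequality, used twice, and deterministic geometry. A boundary cell may well go unrefined, for instance when the jump is faint or only clips a corner. The analysis charges that error to the preview residual, which is already under control.

## A Preview

From now on $\Pi$ is the preview projection, which fits a plane to the sensors of $A$ in each cell. Lemmas 1 and 2, with $b=h$ and $|A|\le m^3$, give
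$$\mathbb E\big[\|g-\Pi f\|_A^2+\lambda|\widehat P|\big]\lesssim\lambda m. \tag{3}$$
It remains to pass from this residual to the true error on the unrefined cells.

If $a$ is affine and $Q$ is a cell of a block $B$, then
$$\max_B|a|\lesssim m^{-1/2}\|a\|_{A\cap Q}. \tag{4}$$
Indeed, the value of $a$ at the center of a corner patch is its mean over that patch, and so has modulus at most $\|a\|_{A\cap Q}/r$. The four centers form a square of side at least $h/2$, and affine extrapolation gives (4).

Call a function a *step* if it is constant on a half-plane and constant on its complement. The following lemma takes the place of boundary detection.

**Lemma 3.** *For every block $B$, step $w$, and affine function $a$,*
$$\|w-a\|_B^2\lesssim m\,\|\Pi w-a\|_{A\cap B}^2 .$$

*Proof.* Suppose a half-plane $H$ contains $N$ sensors of a cell, of which $k$ are in $A$. We first show that
$$N\le256\,k^2. \tag{5}$$
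Assume $N>0$. Index the sensors by $(i,j)\in\{0,\dots,m-1\}^2$, starting from a corner chosen so that decreasing either coordinate preserves membership in $H$. Let $H$ contain $p$ sensors of the first row and $q$ of the first column. Then $N\le pq$. By convexity, $H$ contains the midpoint of $(p-1,0)$ and $(0,q-1)$, and hence the $\lceil p/2\rceil\times\lceil q/2\rceil$ array at the corner. Since $r^2\ge m/16$ and $p,q\le m$,
$$k^2\ge\min(r,\lceil p/2\rceil)^2\,\min(r,\lceil q/2\rceil)^2\ge\frac p{16}\cdot\frac q{16},$$
which proves (5).

Now put $\varepsilon=m^{-1/2}\|\Pi w-a\|_{A\cap B}$. A line meets at most three open quadrants, so $w$ is constant on the sensors of some cell $Q_0$ of $B$. Subtract this constant from both $w$ and $a$. Then $w=\delta\mathbf 1_H$ for a half-plane $H$, and $\Pi w=0$ on $Q_0$. Applying (4) to $Q_0$ gives $|a|\lesssim\varepsilon$ throughout $B$, and therefore $\|\Pi w\|_{A\cap B}\lesssim\sqrt m\,\varepsilon$.

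Let $Q$ be any cell of $B$, with $N$ and $k$ as above. A least-squares affine fit preserves sums, so
$$|\delta|\,k=\Big|\sum_{A\cap Q}\Pi w\Big|\le\sqrt m\,\|\Pi w\|_{A\cap Q}\lesssim m\varepsilon .$$
By (5), $\|w\|_Q^2=\delta^2N\lesssim m^2\varepsilon^2$. Since also $\|a\|_B^2\lesssim m^2\varepsilon^2$, the lemma follows. ∎

Next we show that the field is close to a step on each block.

**Lemma 4.** *There are steps $w_B$, one for each block, such that the numbers*
$$\rho_B=\|f-w_B\|_B^2+\Big(\sum_{A\cap B}|f-w_B|\Big)^2$$
*satisfy $\sum_B\rho_B\lesssim m^2$.*

*Proof.* If $B$ avoids $\Gamma$, a constant approximates $f$ to within $O(h)$, and $\rho_B\lesssim1$. There are at most $m^2$ such blocks.

On the $O(1)$ exceptional blocks of (G2), take $w_B=0$. Then $\rho_B\lesssim m^2$.

By (G1), $O(m)$ blocks remain. In each, removing the closed strip of (G2) leaves at most two convex pieces that avoid $\Gamma$. Thus there is a step $w_B$ with $|f-w_B|\lesssim h$ off the strip and $|f-w_B|\lesssim1$ on it. The strip is $O(1)$ grid spacings wide, so it contains $O(1)$ sensors in every row or $O(1)$ in every column. It therefore contains $O(m)$ sensors of $B$ and $O(r)$ sensors of $A\cap B$. Hence $\rho_B\lesssim(1+m)+(1+r)^2\lesssim m$. ∎

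For any function $v$ and cell $Q$, (4) gives
$$\|\Pi v\|_{A\cap Q}^2=\sum_{A\cap Q}v\,\Pi v\lesssim m^{-1/2}\|\Pi v\|_{A\cap Q}\sum_{A\cap Q}|v| .$$
Taking $v=f-w_B$, we get $m\|\Pi f-\Pi w_B\|_{A\cap B}^2\lesssim\rho_B$.

Every unrefined cell lies in a block $B$ on which $g$ is affine. On such a block, Lemma 3 and the triangle inequality yield
$$\|f-g\|_B^2\lesssim\|f-w_B\|_B^2+m\|\Pi w_B-g\|_{A\cap B}^2\lesssim\rho_B+m\|g-\Pi f\|_{A\cap B}^2 . \tag{6}$$

## B Refinement

For *every* cell $Q$, define $\widehat P_Q$ and $g_Q$ to be what the cell would compute if it were refined. With $b=h^2$ the finest projection is the identity, and the partition of Lemma 2 restricts to an RDP of each cell. Applying Lemma 1 in each cell and summing over all cells gives
$$\mathbb E\sum_Q\big[\|g_Q-f\|_Q^2+\lambda|\widehat P_Q|\big]\lesssim nh^4+\lambda m^2\lesssim\lambda m^2. \tag{7}$$

In a refined cell $Q\subset B$, the step $w_B$ is a candidate for the final fit. So $\|\widehat f-g_Q\|_Q\le\|w_B-g_Q\|_Q$, and
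$$\|\widehat f-f\|_Q\le\|f-w_B\|_Q+2\|g_Q-f\|_Q . \tag{8}$$

## C Discussion

**Error.** Use (6) on the unrefined cells and (8) on the refined ones. For every outcome of the noise,
$$\|\widehat f-f\|^2\lesssim\sum_B\rho_B+m\|g-\Pi f\|_A^2+\sum_Q\|g_Q-f\|_Q^2 . \tag{9}$$
By Lemma 4, (3), and (7), each term has expectation $O(\lambda m^2)$. Dividing by $n=m^4$ gives $\mathrm{MSE}=O(\lambda n^{-1/2})$.

**Energy.** In units of $e(n)$, the costs are as follows.

* The patches and relays of a cell form a connected set of $O(m)$ sensors. Waking them and accumulating the four sums along a spanning tree costs $O(m)$ per cell, or $O(m^3)$ in all.
* Pruning the preview costs $O(m^3)$, by (2) with $d=m$.
* Each leaf of $\widehat P$ sends $O(1)$ numbers over $O(m^2)$ hops along the relays.
* Each refined cell spends $O(m^2)$ on receiving the signal, waking its sensors, pruning (by (2) with $d=1$), and returning its fit. Collecting $g_Q$ at its clusterhead costs a further $O(m|\widehat P_Q|)$.

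If $R$ cells are refined, then
$$\frac{\mathcal E(n)}{e(n)}\lesssim m^3+m^2\big(|\widehat P|+R\big)+m\sum_Q|\widehat P_Q| . \tag{10}$$
Here $R\le|\widehat P|$. By (3) and (7), $\mathbb E|\widehat P|\lesssim m$ and $\mathbb E\sum_Q|\widehat P_Q|\lesssim m^2$. Hence $\mathbb E\,\mathcal E(n)\lesssim e(n)m^3=e(n)n^{3/4}$. This completes the proof of the theorem. ∎

**The shifted preview.** Inequalities (9) and (10) remain valid if any further cells are refined. Suppose a second preview is run on the quadtree of $[-h,2-h]^2$, with squares clipped to the unit square, and its finest leaves are refined too. The proof of Lemma 2 and the bounds (2) and (3) apply equally to this tree. The second preview therefore adds $O(e(n)m^3)$ to the expected energy and $O(m)$ to $\mathbb ER$, and the theorem is unchanged.

## D Aligned Sensors and Tangent Boundaries

Two examples, which are not needed for the proof, explain the placement of the sensors and the condition on tangents.

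Suppose $f$ agrees with an affine function on the preview sensors of a block. Splitting the block reduces the residual by $\sigma^2\chi_d^2$ with $d\le9$, and adds $3\lambda$ to the penalty. By Markov's inequality, the block is split with probability at most $1/32$. If the supposition holds for both the ordinary and the shifted block containing a cell, that cell keeps a single platelet with probability at least $15/16$.

*Aligned sensors.* Put the preview sensors on one horizontal row of each cell, at a common relative height, and let $f=\mathbf 1\{z_2>1/3\}$. A block sees at most two rows, so its noiseless data are affine. The jump cuts $m$ cells at one third or two thirds of their height, and any single platelet has squared error $\gtrsim m^2$ on such a cell. Hence $\mathrm{MSE}\gtrsim n^{-1/4}$, with or without the shifted preview.

*Tangent boundaries.* Keep the corner placement, and let $f=\mathbf 1\{1/3<z_2<1/3+z_1^2\}$. For large $m$, there are $\gtrsim\sqrt m$ cells in which this sliver has thickness between $h/20$ and $h/10$. It misses the corner patches of these cells and of their neighbors. A single platelet again has squared error $\gtrsim m^2$ on each, so $\mathrm{MSE}\gtrsim n^{-3/8}$. Cusps are excluded in [2] as well.
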